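# Face Numbers of Minimal Valid Inequalities for Integer Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borozan and Cornuéjols showed that the finite minimal valid functions for the $q$-row semi-infinite relaxation are the gauges of maximal lattice-free polyhedra, and so have at most $2^q$ linear pieces. We study how these pieces can fit together. For $q\ge3$ and $q+1\le m\le 2^q$, we construct a maximal lattice-free polytope dual to the cyclic $q$-polytope with $m$ vertices. This determines the maximum number of faces of each dimension of a maximal lattice-free polytope. In particular, the maximum number of vertices is $2^{q^2/2-O(q\log q)}$. For $q\ge 4$, we also show that the face vector of every simple $q$-polytope with at most $2^{q-1}+q-2$ facets occurs. In both results the gauge can be made extreme, for any nonintegral rational right-hand side.

## 1 Introduction

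Take $q$ rows of a simplex tableau whose basic variables must be integral. Discard the bounds on these variables, treat the nonbasic variables as continuous, and allow one column for each rational vector. The result is the relaxation $R_f$ of Borozan and Cornuéjols [9]:

$$x=f+\sum_{r\in\mathbb Q^q} r s_r,\qquad x\in\mathbb Z^q,\qquad s\ge0\text{ with finite support}, \tag{1}$$

where $f\in\mathbb Q^q\setminus\mathbb Z^q$. A function $\psi:\mathbb Q^q\to\mathbb R\cup\{+\infty\}$ is *valid* if all solutions of (1) satisfy $\sum\psi(r)s_r\ge1$. A valid function is *minimal* if no other valid function lies below it. It is *extreme* if it is not the average of two distinct valid functions.

These functions are described by convex sets with no integral point in their interior, called *lattice-free* sets. All such sets in this paper are full-dimensional. If $f$ is interior to $B$, we write $\psi_B$ for the gauge of $B-f$.

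**Theorem 1.1.** (a) (Lovász [16], see also [5]; Doignon [11], Bell [7], Scarf [19]) *Every lattice-free convex set lies in a maximal one. The maximal ones are the lattice-free polyhedra with an integral point in the relative interior of each facet. Each of them is the sum of a polytope and a linear space, and has at most $2^q$ facets.*

(b) (Borozan and Cornuéjols [9]) *The finite minimal valid functions for $R_f$ are the functions $\psi_B$, where $B$ is maximal lattice-free and has $f$ in its interior.*

When $B$ is a polytope, $\psi_B$ is linear on the cone over each face of $B-f$. The combinatorial complexity of $\psi_B$ is therefore recorded by the *face vector* of $B$, which lists its number of faces of each dimension. The facets give the pieces of $\psi_B$. The vertices give its *corner rays*, on which the analysis of two-row cuts by Cornuéjols and Margot [10] is built. We ask whether the bound $2^q$ can be supplemented by further restrictions on the face vector.

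In the plane, the maximal lattice-free polytopes are triangles and quadrilaterals [16]. In dimension three, those with integral vertices were classified by Averkov, Wagner and Weismantel [3]. In general dimension, the octahedron of Balas [4] has $2^q$ facets. However, it has only $2q$ vertices, and its gauge at the center is not extreme [9, Example 2.8]. Averkov, Basu and Paat [2, Lemma 8] showed that every number of facets from $2$ to $2^q$ is attained by a maximal lattice-free polyhedron. We know of no corresponding result for the other face numbers.

Our first theorem determines how large these numbers can be.

**Theorem 1.2.** *Let $q\ge3$, $f\in\mathbb Q^q\setminus\mathbb Z^q$ and $q+1\le m\le2^q$. There is a rational maximal lattice-free polytope $B\subset\mathbb R^q$ that is combinatorially dual to the cyclic $q$-polytope with $m$ vertices, has $f$ in its interior, and has an extreme gauge $\psi_B$.*

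By McMullen's Upper Bound Theorem [17], this polytope maximizes every face number among all $q$-polytopes with $m$ facets. Hence the largest number of vertices of a maximal lattice-free $q$-polytope with $m$ facets is exactly

$$\binom{m-\lceil q/2\rceil}{\lfloor q/2\rfloor}+\binom{m-\lfloor q/2\rfloor-1}{\lceil q/2\rceil-1}.$$

For $m=2^q$ this is $2^{q^2/2-O(q\log q)}$. With six rows, for instance, an extreme function can have $64$ pieces and $37760$ corner rays, while the octahedron has $12$.

Our second theorem shows that, for simple polytopes with up to about half the permitted number of facets, maximal lattice-freeness does not restrict the face vector at all.

**Theorem 1.3.** *Let $q\ge4$ and $f\in\mathbb Q^q\setminus\mathbb Z^q$. Let $P$ be a simple $q$-polytope with at most $2^{q-1}+q-2$ facets. There is a simple rational maximal lattice-free polytope $B\subset\mathbb R^q$ that has the same face vector as $P$, has $f$ in its interior, and has an extreme gauge $\psi_B$.*

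In this range, the face vectors of simple maximal lattice-free polytopes are therefore characterized by the $g$-theorem of Billera and Lee [8] and Stanley [21]. We derive Theorem 1.3 from Theorem 4.1, which realizes prescribed combinatorial types.

Related questions have been studied for other classes of polytopes. Gonska and Padrol [12] construct neighborly polytopes inscribed in a sphere. Arun and Dillon [1] estimate the number of vertices of hollow polytopes, which need not be maximal. As for extremality, Basu, Hildebrand and Molinaro [6] showed that extreme functions are not dense among the minimal ones when $q\ge3$, so it cannot be obtained by approximation alone.

Section 2 reduces both theorems to statements about combinatorial types and gives a lemma for fitting one lattice to two bodies. Sections 3 and 4 contain the two constructions.

## 2 Extreme functions and lattices

An *affine lattice* is a translate of a lattice. It has full rank in its ambient space unless stated otherwise. Theorem 1.1(a) holds for any affine lattice in place of $\mathbb Z^q$, by an affine change of coordinates. We refer to [22] for standard facts on polytopes.

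The following continuity properties will be used throughout.

- If an affine lattice misses a compact set $K$, then some neighborhood of $K$ is missed by all its images under affine maps close to the identity.
- If a linear system defines a nonempty polytope $K$, then the solution sets of all sufficiently close systems lie in any given neighborhood of $K$. If $K$ is simple and full-dimensional and the inequalities define distinct facets, then the combinatorial type is also preserved.

### 2.1 From combinatorial types to extreme functions

The last step of the next proof follows the familiar argument for triangles and simplices (compare [6, 10]).

**Lemma 2.1.** *Let $q\ge3$ and $f\in\mathbb Q^q\setminus\mathbb Z^q$. Every simple maximal lattice-free $q$-polytope is combinatorially equivalent to a rational maximal lattice-free polytope $B$ such that $f$ is interior to $B$ and $\psi_B$ is extreme.*

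*Proof.* We start with the given polytope $B$ and modify it three times.

First we arrange that $B\cap\mathbb Z^q$ affinely spans $\mathbb R^q$. Suppose that this set lies in a hyperplane $H$. Then $H$ contains relative interior points of different facets, so it meets the interior of $B$. Choose a vector $u$ transversal to $H$ with rationally independent coordinates. Let $\sigma_\lambda$ be the affine map that fixes $H$ pointwise and stretches $u$ by the factor $\lambda$.

By Kronecker's theorem, the open cylinder $(H\cap\operatorname{int}B)+\mathbb Ru$ contains an integral point. This point lies outside $H$, and it belongs to $\sigma_\lambda(B)$ for large $\lambda$. So there is a least $\lambda>1$ for which $\sigma_\lambda(B)$ contains an integral point outside $H$. This polytope is lattice-free and retains the old integral points on its facets. It is therefore maximal, and its integral points span a larger affine space. We repeat this as often as necessary.

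Next we replace each facet hyperplane by a nearby rational hyperplane through the integral points of that facet. This changes neither the type of $B$, nor its integral points, nor their incidences with the facets.

Finally, take integral points $v,v'$ in the relative interiors of two distinct facets. The open segment between them is interior to $B$, so $v'-v$ is primitive. Write $f=\alpha p$ with $p$ a primitive integral vector and $\alpha\notin\mathbb Z$. Some affine unimodular map sends $v$ to $\lfloor\alpha\rfloor p$ and $v'$ to $\lceil\alpha\rceil p$. After applying it, $f$ is interior to $B$.

Now suppose that $\psi_B=\frac12(\psi_1+\psi_2)$ with $\psi_1,\psi_2$ valid. Both functions are finite, and both are minimal because $\psi_B$ is. By Theorem 1.1 they are support functions of polytopes $Q_1,Q_2$. Then $Q_1+Q_2=2Q$, where $Q$ is the polar of $B-f$.

The polytope $Q$ is simplicial of dimension at least three, so all its 2-faces are triangles. By a theorem of Shephard [20], the Minkowski summands of such a polytope are translates of nonnegative multiples of it. Hence $\psi_j(r)=\lambda_j\psi_B(r)+u_j\cdot r$ for some $\lambda_j$ and $u_j$.

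For $z\in B\cap\mathbb Z^q$ we have $\psi_B(z-f)=1$ and $\psi_j(z-f)\ge1$, which forces $\psi_j(z-f)=1$. Thus $u_j\cdot(z-f)=1-\lambda_j$ on an affinely spanning set. It follows that $u_j=0$ and $\lambda_j=1$. □

### 2.2 Matching two lattices

Let $\Lambda_0,\Lambda_1\subset\mathbb R^d$ be translates of the same lattice, and let $\tau_0<\tau_1$. The sets $\Lambda_0\times\{\tau_0\}$ and $\Lambda_1\times\{\tau_1\}$ are consecutive layers of an affine lattice in $\mathbb R^{d+1}$, whose layers lie at the heights $\tau_0+(\tau_1-\tau_0)\mathbb Z$. We say that this lattice is obtained by *stacking* $\Lambda_0$ and $\Lambda_1$.

The lattices we want to stack will be unrelated. The next lemma makes them agree, provided we may distort one of them strongly.

**Lemma 2.2.** *Let $L_0,L_1$ be lattices in $\mathbb R^d$, $d\ge2$. Let $(g_t)$ be a sequence of linear maps of positive determinant such that $\|g_t\|\to\infty$ and $g_tL_1$ has the same covolume as $L_0$. Then there are linear maps $A_t,A'_t$ tending to the identity such that, for all but finitely many $t$,*

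$$g_tA_tL_1=A'_tL_0.$$

*Proof.* After rescaling, both lattices have covolume one and $g_t\in SL_d(\mathbb R)$. The space $SL_d(\mathbb R)/SL_d(\mathbb Z)$ of such lattices carries an invariant probability measure $\mu$, which is positive on nonempty open sets. By the Howe–Moore theorem [14], the action of $SL_d(\mathbb R)$ is mixing. That is, $\mu(g_tE\cap E')\to\mu(E)\mu(E')$ for all measurable $E,E'$ whenever $\|g_t\|\to\infty$.

Let $V$ be an open neighborhood of the identity in $SL_d(\mathbb R)$. The sets of lattices $VL_1$ and $VL_0$ are open, so $g_tVL_1$ meets $VL_0$ for all but finitely many $t$. The lemma follows by letting $V$ shrink slowly along the sequence. □

## 3 Maximal lattice-free polytopes with the most faces

We say that a system $\ell_1,\dots,\ell_m$ of affine functions on $\mathbb R^d$ is *blocked* by an affine lattice $\Lambda$ if the following conditions hold.

1. The set $K=\{x:\ell_i(x)\ge0\text{ for all }i\}$ is bounded.
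2. No point of $\Lambda$ makes all the $\ell_i$ positive.
3. For each $i$ there is $z_i\in\Lambda$ with $\ell_i(z_i)=0$ and $\ell_k(z_i)>0$ for $k\ne i$.

In this case $K$ has exactly $m$ facets and is maximal lattice-free with respect to $\Lambda$.

The system is *alternating* if the maximal minors of its $m\times(d+1)$ coefficient matrix are nonzero and have the same sign. This property is preserved by affine changes of coordinates and by positive scalings of the $\ell_i$.

For a blocked alternating system, $K$ is dual to the cyclic polytope. To see this, regard the $\ell_i$ as linear forms on $\mathbb R^{d+1}$. Any $d+1$ of them are independent, so $K$ is simple. For a $d$-element set $I$, the forms indexed by $I$ vanish on a line. At a suitable point of this line, the form $\ell_j$ with $j\notin I$ has the sign $(-1)^{|\{i\in I:\,i<j\}|}$. Thus $I$ determines a vertex exactly when these signs all agree, which is Gale's evenness condition [22, Theorem 0.7].

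A minor of order $k$ is *initial* if it uses the first $k$ columns, and *terminal* if it uses the last $k$ columns. Its rows are arbitrary. The next lemma uses the standard lexicographic extensions and liftings of oriented matroid theory.

**Lemma 3.1.** *Consider a blocked alternating system on $\mathbb R^d$. After an affine change of coordinates and positive scalings, we have $\ell_i(x)=1+a_i\cdot x$, and there are numbers $u_i$ such that the matrix with rows $(1,a_i,u_i)$ has positive initial minors.*

*Proof.* Let $M$ be an $m\times n$ matrix, $m\ge n\ge2$, with rows $M_i$ and positive maximal minors. For small $\varepsilon>0$, put

$$v=\sum_{s=0}^{n-1}(-\varepsilon)^sM_{m-s}.$$

Given a set $I$ of $n-1$ rows, let $s$ be least with $m-s\notin I$. Exactly $s$ elements of $I$ exceed $m-s$. Therefore the determinant of the rows in $I$ followed by $v$ equals $\varepsilon^s$ times a maximal minor of $M$, plus terms of higher order. So it is positive.

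Multiply $M$ on the right by a matrix of positive determinant that sends $v$ to $(0,\dots,0,1)$. The first $n-1$ columns then have positive maximal minors, and we can repeat the argument on these columns.

Apply this to the coefficient matrix, after changing the sign of one column if needed. We obtain a basis $p_0,\dots,p_d$ of $\mathbb R^{d+1}$ such that the matrix $(\ell_i(p_k))$ has positive initial minors. All $\ell_i(p_0)$ are positive and $K$ is a nonempty polytope, so the homogenizing coordinate of $p_0$ is positive.

Scale $p_0$ to be a point of $\mathbb R^d$, and subtract multiples of it from $p_1,\dots,p_d$ to turn them into directions. Use $p_0$ as the origin and these directions as a basis, and divide $\ell_i$ by $\ell_i(p_0)$. The rows become $(1,a_i)$, and the initial minors stay positive.

Finally, choose $u_1,u_2,\dots$ in turn, each sufficiently large. Expansion along the last column shows that the minors of order $d+2$ are positive. □

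In the next proof, the signs of the minors combine as in the union of oriented matroids of Lawrence and Weinberg [15]. Lemma 2.2 makes this operation compatible with the lattices.

**Lemma 3.2.** *Suppose that $\mathbb R^d$ has blocked alternating systems of sizes $m_0$ and $m_1$. Then $\mathbb R^{d+1}$ has blocked alternating systems of sizes $m_0+m_1$ and $m_0+1$.*

*Proof.* Let the systems be $\ell_i=1+a_i\cdot x$ and $\ell'_j=1+a'_j\cdot x$, blocked by $\Lambda$ and $\Lambda'$ and normalized as in Lemma 3.1. In the second system, reverse both the order of the functions and the order of the coordinates. Then the rows $(1,a_i,u_i)$ have positive initial minors, and the rows $(u'_j,a'_j,1)$ have positive terminal minors.

Let $M$ be the matrix with the rows $(1,a_i,0)$ followed by the rows $(0,a'_j,1)$. Call a maximal minor of $M$ *mixed* if it uses rows of both kinds.

**Claim:** After applying a linear map of positive determinant to each system and its lattice, $\Lambda$ and $\Lambda'$ are translates of one lattice and all mixed minors are positive.

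Let $d\ge2$. Apply Lemma 2.2 with

$$g_t=\lambda_t\operatorname{diag}(t^{-1},t^{-2},\dots,t^{-d}),\qquad t\to\infty,$$

where $\lambda_t>0$ matches the covolumes. The norm of $g_t$ has order $t^{(d-1)/2}$. Transform the first system by $A'_t$ and the second by $g_tA_t$. The lattices become translates of each other. The row vectors $a_i$ and $a'_j$ become $a_i(A'_t)^{-1}$ and $a'_jA_t^{-1}g_t^{-1}$.

Take a mixed minor with $k$ rows of the first kind and expand it along those rows. A nonzero term assigns to them the first column and a set $S\subseteq\{1,\dots,d\}$ of $k-1$ middle columns. Apart from a positive factor common to all terms, this term is $t^{\sum_{s\notin S}s}$ times a convergent coefficient.

The exponent is largest only for $S=\{1,\dots,k-1\}$. The corresponding coefficient tends to the product of an initial minor of the first system and a terminal minor of the second. So the mixed minor is positive for large $t$.

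If $d=1$, a positive scaling matches the lattices, and the expansion has only this one term. This proves the claim.

The maximal minors of $(1,a_i,u_i)$ and of $(u'_j,a'_j,1)$ of order $d+2$ are still positive. For $0<\delta<1/4$, stack $\Lambda$ at height $\delta$ and $\Lambda'$ at height $1-\delta$. On $\mathbb R^d\times\mathbb R$, define

$$\begin{aligned}
\hat\ell_i(x,\tau)&=\tau+\delta\,a_i\cdot x+\varepsilon u_i(\delta-\tau),\\
\hat\ell'_j(x,\tau)&=(1-\tau)+\delta\,a'_j\cdot x+\varepsilon u'_j\bigl(\delta-(1-\tau)\bigr).
\end{aligned}\tag{2}$$

We choose first $\delta$ and then $\varepsilon>0$ sufficiently small.

For $\varepsilon=0$, the system (2) defines a polytope in the slab $0\le\tau\le1$, because both original systems define polytopes. For small $\varepsilon$ it therefore defines a polytope in $-1/4<\tau<5/4$, where the lattice has only the two stacked layers.

On the first layer $\hat\ell_i=\delta\ell_i$, and on the second $\hat\ell'_j=\delta\ell'_j$. So no lattice point makes all the functions positive. At the points $(z_i,\delta)$, every $\hat\ell'_j$ is close to $1$. The symmetric statement holds on the second layer. Hence (2) is blocked.

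In the basis $\tau,\delta x_1,\dots,\delta x_d,1-\tau$ of the affine functions, the rows of (2) are

$$\bigl(1-\varepsilon(1-\delta)u_i,\ a_i,\ \varepsilon\delta u_i\bigr)\quad\text{and}\quad\bigl(\varepsilon\delta u'_j,\ a'_j,\ 1-\varepsilon(1-\delta)u'_j\bigr).$$

This matrix tends to $M$ as $\varepsilon\to0$, so its mixed minors are positive. By a column operation, each remaining maximal minor is $\varepsilon\delta$ times a minor of order $d+2$ of $(1,a_i,u_i)$ or of $(u'_j,a'_j,1)$. Hence (2) is alternating.

For the size $m_0+1$, replace all the $\hat\ell'_j$ by the single function $1-\delta-\tau$, and let $\Lambda'$ be the translate of $\Lambda$ through the origin. The system is blocked as before, with the point $(0,1-\delta)$ serving for the new function. The new row is $(-\delta,0,1-\delta)$. As $\varepsilon\to0$, a maximal minor that uses this row tends to $1-\delta$ times a positive minor of $(1,a_i)$. The other maximal minors are unchanged. □

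*Proof of Theorem 1.2.* We show by induction that $\mathbb R^d$ has blocked alternating systems of all sizes from $d+1$ to $2^d$. For $d=1$, take the functions $x$ and $1-x$ and the lattice $\mathbb Z$.

In the inductive step, Lemma 3.2 gives the sizes from $d+2$ to $2^d+1$ and from $2d+2$ to $2^{d+1}$. These ranges leave no gap, since $2^d\ge2d$. The theorem now follows from Lemma 2.1. □

**Remark 3.3.** The constructions in [2, Lemma 8] and [4] circumscribe the unit cube. They cannot replace Lemma 3.2. Indeed, suppose that an alternating system is nonnegative on $[0,1]^q$ and blocked by $0,1$ points $z_i$. The $j$th coefficient of $\ell_i$ is nonnegative when $z_{ij}=0$ and nonpositive when $z_{ij}=1$. Any $q+2$ rows span $\mathbb R^{q+1}$ and satisfy a linear relation with strictly alternating signs. So $z_{ij}$ changes at most $q$ times as $i$ increases. The $z_i$ are distinct, and therefore $m\le q^2+1$.

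## 4 Maximal lattice-free polytopes of prescribed type

In Section 3 we built the polytope and the lattice together. We now keep the polytope almost fixed, up to a projective transformation, and look for a suitable lattice.

**Theorem 4.1.** *Let $P$ be a simple polytope with $m$ facets. Suppose that a face $G$ of dimension $n\ge2$ and codimension $c\ge2$ meets every facet of $P$. If $m\le2^c+c$, or if $n=2$ and $m\le2^{c+1}+c$, then $P$ is combinatorially equivalent to a maximal lattice-free polytope.*

Put $q=n+c$ and $N=m-c$. Since $P$ is simple, there are coordinates $(x,w)\in\mathbb R^{n+1}\times\mathbb R^c$ in which the cone over $P$ is given by

$$a_i(x)+b_i(w)\ge0\quad(1\le i\le N),\qquad w_j\ge0\quad(1\le j\le c), \tag{3}$$

where the $a_i$ and $b_i$ are linear forms and $G$ corresponds to $w=0$. The cone over $G$ is

$$\Gamma=\{x:a_i(x)\ge0\text{ for all }i\}.$$

By simplicity and the assumption on $G$, the $a_i$ define $N$ distinct facets of $\Gamma$.

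Fix $\eta>0$ so small that the type of the cone (3) is preserved when we add to each of its forms a multiple of $\sum_i(a_i+b_i)$ with coefficient in $[0,\eta]$. Put $a=\sum_i a_i$ and define the open cones

$$U_i=\{x:\ a_i(x)+\eta\,a(x)>0,\ \ a_k(x)>0\text{ for }k\ne i\}.$$

Adding the defining inequalities shows that $a>0$ on $U_i$. A point of $U_i\setminus\Gamma$ lies just beyond the $i$th facet of $\Gamma$. Our plan is to place a lattice point just beyond each facet and then to move the facets outward.

### 4.1 Placing the lattice points

**Lemma 4.2.** *Let $I\subseteq\{1,\dots,N\}$ with $|I|=2$, or with $n=2$ and $|I|=4$. There are a linear form $h$, positive on $\Gamma\setminus\{0\}$, and an affine lattice of the hyperplane $\{h=1\}$ that misses $\Gamma$ and meets $U_i$ for all $i\in I$.*

*Proof.* Let $|I|=2$ and take $h=a$. Join relative interior points of the two corresponding facets of $\Gamma\cap\{h=1\}$. Prolong this segment slightly at both ends, to points $z$ and $z'$. The progression $z+\mathbb Z(z'-z)$ misses $\Gamma$ and meets both cones $U_i$. Extend it to an affine lattice of $\{h=1\}$ by sufficiently long transversal vectors.

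Now let $n=2$ and $|I|=4$. Choose points $p_1,\dots,p_4$ in the relative interiors of the four facets of $\Gamma$, in cyclic order, and number the forms accordingly. In a section of $\Gamma$, the diagonals of the resulting quadrilateral cross. After positive scalings we therefore have $p_1+p_3=p_2+p_4$. The four points now form a parallelogram in a plane $\{h=1\}$. Choose affine coordinates in this plane that make it the unit square.

The form $a_i$ vanishes at $p_i$ and is positive at the other three vertices. So it strictly decreases along every nonzero vector of the closed quadrant that points away from the square at $p_i$. Every direction belongs to one of these four quadrants. Every point of $\mathbb Z^2$ is some $p_i$ plus a vector of the corresponding quadrant.

It follows that $\Gamma\cap\{h=1\}$ is bounded, so that $h>0$ on $\Gamma\setminus\{0\}$. It also follows that the only points of $\mathbb Z^2$ in this section are the $p_i$. A slight dilation of $\mathbb Z^2$ about the center of the square gives the required lattice. □

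**Definition 4.3.** *For $k\ge1$, let $D_k=\Gamma\times\mathbb R^k_+$. A set $I\subseteq\{1,\dots,N\}$ is* $k$-good *if there are a linear form $h$, positive on $D_k\setminus\{0\}$, and an affine lattice in $\mathbb R^{n+1+k}$ that misses $D_k\cap\{h\le1\}$ and meets $(U_i\times\mathbb R_{>0}^k)\cap\{h<1\}$ for every $i\in I$.*

The next two lemmas show that each added dimension doubles the number of facets we can serve.

**Lemma 4.4.** *If $I_0$ and $I_1$ satisfy the assumption of Lemma 4.2, then $I_0\cup I_1$ is $1$-good.*

*Proof.* Let $\Lambda_0$ and $\Lambda_1$ be the affine lattices of rank $n$ given by Lemma 4.2, and let $h$ be the form belonging to $\Lambda_1$. Identify $G$ with $\Gamma\cap\{h=1\}$.

Scale $\Lambda_0$ so that it meets $U_i\cap\{h<1\}$ for all $i\in I_0$. By adding widely spaced parallel layers, extend it to an affine lattice $\Lambda_0^*$ of $\mathbb R^{n+1}$ that misses the compact set $\Gamma\cap\{h\le1\}$.

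Fix $p\in G$ and put $\Lambda_1^*=\Lambda_1+2\mathbb Zp$. This affine lattice misses the prism $G+[-1,1]p$.

Let $t>0$ tend to zero along a sequence. Define an affine map $\varphi_t$ of $\mathbb R^{n+1}$ by

$$\varphi_t(y+\sigma p)=y+t\sigma p\qquad\text{for }h(y)=1,\ \sigma\in\mathbb R.$$

Choose $\delta=\delta(t)>0$ so that $\varphi_t(\Lambda_1^*)$ and $\delta\Lambda_0^*$ have equal covolume. Then $\delta\to0$, and the linear part of $\delta^{-1}\varphi_t$ has norm at least $1/\delta$. By Lemma 2.2, there are linear maps $A_t,A'_t$ tending to the identity such that $\delta A'_t\Lambda_0^*$ and $\varphi_t(A_t\Lambda_1^*)$ are translates of one lattice.

Stack these two lattices at the heights $\delta$ and $1+t$, and consider

$$Z=\Bigl\{(x,\tau):\ x\in\Gamma,\ \ h(x)\le\tau\le\tfrac12\bigl(1+3t+h(x)\bigr)\Bigr\}.$$

This set lies in the slab $0\le\tau\le1+3t$. For small $t$ it can meet only the two stacked layers.

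Its section at height $\delta$ is $\delta(\Gamma\cap\{h\le1\})$, which the lower layer misses for small $t$. Its section at height $1+t$ is $\Gamma\cap\{1-t\le h\le1+t\}$. The preimage of this set under $\varphi_t$ converges to the prism $G+[-1,1]p$, so the upper layer misses it for small $t$. Thus $Z$ contains no lattice point.

For $i\in I_0$, the lower layer has a point with $x\in U_i$ and $h(x)<\delta$. For $i\in I_1$, take $z\in\Lambda_1\cap U_i$ and write $A_tz=y_t+\sigma_tp$ with $h(y_t)=1$. Then $y_t\to z$ and $\sigma_t\to0$. Hence $x=\varphi_t(A_tz)$ lies in $U_i$ and satisfies $|h(x)-1|<t$ for small $t$. In both cases, the two bounds on $\tau$ in the definition of $Z$ hold strictly.

Finally, the substitution $w=\tau-h(x)$ turns $Z$ into $D_1\cap\{h(x)+2w\le1+3t\}$. This proves the lemma. □

**Lemma 4.5.** *If $k\ge1$ and $I_0,I_1$ are $k$-good, then $I_0\cup I_1$ is $(k+1)$-good.*

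*Proof.* Let $(h_0,\Lambda_0)$ and $(h_1,\Lambda_1)$ be as in Definition 4.3. Apply Lemma 2.2 with $g_t(x,w)=(tx,\beta_tw)$, where $t\to\infty$ and $\beta_t>0$ matches the covolumes. Such a $\beta_t$ exists because $k\ge1$.

The map $g_t$ preserves $D_k$ and each set $U_i\times\mathbb R^k_{>0}$. For large $t$, the pairs $(h_0,A'_t\Lambda_0)$ and $(h_1\circ g_t^{-1},g_tA_t\Lambda_1)$ therefore still satisfy Definition 4.3. So we may assume that $\Lambda_0$ and $\Lambda_1$ are translates of one lattice.

For small $\delta>0$, stack $\delta\Lambda_0$ at height $\delta$ and $\delta\Lambda_1$ at height $1-\delta$. The set

$$Z=\{(y,\tau):\ y\in D_k,\ \ h_0(y)\le\tau\le1-h_1(y)\}$$

lies in the slab $0\le\tau\le1$, which contains no other layer. Its sections at the two heights are contained in $\delta(D_k\cap\{h_0\le1\})$ and $\delta(D_k\cap\{h_1\le1\})$, respectively. So $Z$ contains no lattice point.

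For $i\in I_0$, let $z\in\Lambda_0$ be a point as in Definition 4.3. When $\delta$ is small, $(\delta z,\delta)$ satisfies both bounds on $\tau$ strictly. The same holds for $i\in I_1$ at height $1-\delta$. The new coordinate $w_{k+1}=\tau-h_0(y)$ and the form $h_0+h_1+w_{k+1}$ now give the result. □

### 4.2 Moving the facets

Relaxing inequalities until lattice points stop them is the method of Bell [7] and Scarf [19]. The points placed in Section 4.1 ensure that the facets stop before the combinatorial type changes.

*Proof of Theorem 4.1.* The assumption on $m$ lets us cover $\{1,\dots,N\}$ by $2^{c-1}$ sets as in Lemma 4.2, with overlaps allowed. By Lemmas 4.4 and 4.5, the whole index set is $(c-1)$-good, for some form $h$.

Identify $\mathbb R^q$ with the hyperplane

$$H=\{(x,w)\in\mathbb R^{q+1}:\ h(x,w_1,\dots,w_{c-1})+w_c=1\}.$$

We obtain an affine lattice $\Lambda$ of $H$ that misses the full-dimensional polytope $D_c\cap H$. It contains a point $z_i\in U_i\times\mathbb R^c_{>0}$ for each $i\le N$.

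Each $w_j$ has a positive coefficient in the equation of $H$, so the remaining coordinates parametrize $H$. In these coordinates, the conditions $x\in\operatorname{int}\Gamma$ and $w_k>0$ for $k\ne j$ define a nonempty open cone. This cone contains a point $z_{N+j}\in\Lambda$. Choose $\Theta>0$ such that $w_j+\Theta a$ is positive at $z_{N+j}$ for all $j$. Put $\Theta_i=\eta$ for $i\le N$ and $\Theta_i=\Theta$ for $i>N$.

For $\varepsilon>0$, define

$$\ell_i=a_i(x)+\varepsilon b_i(w)\ \ (i\le N),\qquad \ell_{N+j}=w_j,\qquad \ell=\ell_1+\dots+\ell_N.$$

Fix $\varepsilon\le\eta/\Theta$ so small that the inequalities $\ell_i\ge0$ define a full-dimensional polytope in $H$ that misses $\Lambda$, and that for all $i\le m$,

$$\ell(z_i)>0,\qquad \ell_i(z_i)+\Theta_i\ell(z_i)>0,\qquad \ell_k(z_i)>0\ \ (k\ne i). \tag{4}$$

For $\theta\in\mathbb R^m_+$, let

$$O(\theta)=\{y\in H:\ \ell_i(y)+\theta_i\ell(y)>0\text{ for all }i\}.$$

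This set contains the nonempty set $O(0)$. The set of all $\theta$ with $O(\theta)\cap\Lambda=\emptyset$ is closed and contains $0$. By (4), its elements satisfy $\theta_i<\Theta_i$. Choose an element $\theta$ that maximizes $\sum_i\theta_i$, and let $B$ be the closure of $O(\theta)$.

**Claim 1:** $B$ is bounded.

Suppose that $\rho\ne0$ is a recession direction of $B$. By Theorem 1.1(a), $B$ lies in a lattice-free set that is invariant under translation by $\mathbb R\rho$. Hence $O(\theta)+\mathbb R\rho$ misses $\Lambda$.

The forms $\ell_i+\theta_i\ell$ are nonnegative on $\rho$. If they all vanished on $\rho$, summing the first $N$ would give $\ell(\rho)=0$. All the $\ell_i$ would then vanish on $\rho$, which is impossible because the cone (3) is pointed.

So the $i$th form is positive on $\rho$ for some $i$. By (4), we have $z_i+s\rho\in O(\theta)$ for large $s$. This contradicts the fact that $O(\theta)+\mathbb R\rho$ misses $\Lambda$.

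**Claim 2:** The system defining $B$ is blocked by $\Lambda$.

Fix $i$ and increase $\theta_i$ by a small $s>0$. By the choice of $\theta$, the resulting open set contains a point of $\Lambda$. By Claim 1 these sets are uniformly bounded for small $s$, so one point $z$ occurs for arbitrarily small $s$.

This point satisfies the $i$th inequality of $B$ weakly and the others strictly. Since $z\notin O(\theta)$, the $i$th inequality is tight. This proves the claim.

Thus $B$ is a maximal lattice-free polytope with respect to $\Lambda$. To find its type, use the coordinates $(x,\varepsilon w)$ and multiply the last $c$ forms by $\varepsilon$. The forms defining $B$ become those of (3) plus multiples of $\sum_i(a_i+b_i)$. The coefficients are $\theta_i\le\eta$ for $i\le N$ and $\varepsilon\theta_i\le\eta$ for $i>N$. By the choice of $\eta$, these forms define a cone of the same type as (3). Its bounded section $B$ has the type of $P$. □

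### 4.3 Face vectors and other consequences

We use the construction of Billera and Lee [8], which is described in [18, Section 2] with the labels reversed. Given the face vector of a simplicial $q$-polytope with $m$ vertices, it provides a triangulated $q$-ball $\Delta$ on $\{1,\dots,m\}$ with the following properties.

1. The boundary of $\Delta$ is the boundary complex of a simplicial $q$-polytope with the given face vector.
2. Each facet of $\Delta$ is, for some $k\le q/2$, the disjoint union of $\{1,\dots,q+1-2k\}$ and $k$ pairs of consecutive integers.
3. The set $\{1,\dots,q-1,i,i+1\}$ is a facet of $\Delta$ for $q\le i\le m-1$.

*Proof of Theorem 1.3.* Take the ball $\Delta$ for the face vector of the dual of $P$. By property 2, the maximal run $1,2,\dots,s$ in any facet has $s\equiv q+1\pmod 2$.

Hence, for $q\le i\le m-1$, a facet containing $\{1,\dots,q-2,i,i+1\}$ must contain $q-1$. This set therefore lies in exactly one facet, and so it belongs to the boundary of $\Delta$. The set $\{1,\dots,q-1,m\}$ also belongs to the boundary, because a facet containing it must contain $m-1$.

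It follows that $\{1,\dots,q-2,j\}$ is a boundary face for every $j\ge q-1$. In the dual simple polytope, the first $q-2$ facets thus intersect in a polygon that meets every facet. This polytope has the face vector of $P$. Apply Theorem 4.1 with $n=2$ and $c=q-2$, and then Lemma 2.1. □

Theorem 4.1 also realizes two large classes of combinatorial types.

**Corollary 4.6.** (a) *Let $q\ge6$ and $c=\lfloor q/2\rfloor-1$. The dual of every neighborly simplicial $q$-polytope with at most $2^c+c$ vertices is combinatorially equivalent to a maximal lattice-free polytope.*

(b) *Every simple polytope of dimension $n\ge2$ with $N$ facets is combinatorially equivalent to a face of a simple maximal lattice-free polytope of dimension $n+\lceil\log_2N\rceil$.*

*Proof.* (a) In the dual polytope, any $c+1$ facets meet. The intersection of any $c$ facets can therefore serve as $G$.

(b) Let the polytope be defined by the affine functions $\ell_1,\dots,\ell_N$, and put $c=\lceil\log_2N\rceil\ge2$. The iterated wedge

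$$\{(x,w)\in\mathbb R^n\times\mathbb R^c:\ w\ge0,\ \ \ell_1(x)\ge w_1+\dots+w_c,\ \ \ell_i(x)\ge0\text{ for }i\ge2\}$$

is simple and has $N+c$ facets. Its face $w=0$ is the given polytope and meets every facet. □

The logarithm in (b) cannot be avoided. By Theorem 1.1(a), a maximal lattice-free polytope with such a face has dimension at least $\log_2N$.

## 5 Conclusion

The bound of $2^q$ pieces and the Upper Bound Theorem are attained simultaneously by extreme functions for $R_f$, for every $q\ge3$ and every $f\in\mathbb Q^q\setminus\mathbb Z^q$. For $q\ge4$, every face vector of a simple polytope with at most $2^{q-1}+q-2$ facets also comes from an extreme function.

Three questions remain open. For more than $2^{q-1}+q-2$ facets, we have realized the largest face vector but not all the others. We also do not know whether every combinatorial type of $q$-polytope with at most $2^q$ facets occurs; for the analogous question about inscribed polytopes the answer is negative (see [13]). Finally, our use of Lemma 2.2 is qualitative, and it gives no bound on the encoding size of the polytopes.
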